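# How Many Dominating Pairs Does a Privacy Accountant Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical privacy accountants replace a mechanism by a *dominating pair* of distributions, or by two pairs when additions and removals are treated separately. We ask how many pairs are needed in general. Suppose a mechanism can be run $N$ times within a fixed $(\epsilon,\delta)$ budget. In the worst case, its *tightly* dominating pair certifies $(2+o(1))N/\ln N$ rounds. The best $m$ pairs certify $(2+o(1))N\ln m/\ln N$ rounds when $m\to\infty$ and $m=N^{o(1)}$. Certifying $N/R$ rounds takes polynomially many pairs, with exponent of order $1/\sqrt{R(R-1)}$. On the same hard instances, Rényi accounting at a single order certifies $\Omega(N)$ rounds. For one pair we also prove a non-asymptotic guarantee, whose optimal dependence on $\delta$ is $\ln(1/\delta)/\ln\ln(1/\delta)$.

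## 1 Introduction

Privacy accounting determines how often a differentially private (DP) mechanism may be run within a budget. Modern accountants work in two stages. They first replace all neighboring datasets by one pair of distributions. They then compose that pair, by FFT (Koskela et al., 2020; Gopi et al., 2021) or through its characteristic function (Zhu et al., 2022). The second stage can be made arbitrarily accurate.

Zhu, Dong and Wang (2022) justified the first stage. Every mechanism has a *tightly dominating pair*, which reproduces its one-round privacy profile, and products of dominating pairs bound adaptive compositions. For subsampled mechanisms, they found it better to keep *two* pairs, one for adding a record and one for removing it.

This raises the question of what three pairs, or $m$ pairs, would gain. Table 1 gives the answer.

| Description of one round | Rounds certified, out of $N$ |
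|---|---|
| The tightly dominating pair | $(2+o(1))\,N/\ln N$ |
| $m$ pairs, with $m\to\infty$ and $m=N^{o(1)}$ | $(2+o(1))\,N\ln m/\ln N$ |
| $N^{(1+o(1))/(2R)}$ pairs, with $R$ large | $N/R$ |
| $N^{\Theta(1/\sqrt\eta)}$ pairs, with arbitrarily small slack in $\delta$ | $N/(1+\eta)$ |

*Table 1: Worst-case performance at a fixed $(\epsilon,\delta)$. Each row has matching upper and lower bounds.*

We make three contributions.

1. We find the exact asymptotic loss of accounting with one pair and with subpolynomially many pairs (Theorem 5). Such an accountant can be worse than Rényi DP by an unbounded factor, even with exact arithmetic (Corollary 6).
2. We show that polynomially many pairs are necessary and sufficient for any constant loss factor $R>1$. We determine the order of the exponent for every $R$ (Theorem 7).
3. We prove a non-asymptotic converse to the composition theorem for dominating pairs. It holds for all mechanisms, and its dependence on the number of rounds and on $\delta$ is optimal (Theorem 8).

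**Related work:** Lebeda et al. (2024) showed that worst-case datasets can cease to exist under composition. They also found numerically that a dominating-pair accountant for fixed-size batches need not beat Rényi DP (RDP). Bok (2026) studies this comparison for DP-SGD. Regehr et al. (2026) note that dominating pairs are lossy and that one can keep several dataset pairs instead. Dong et al. (2020) analyze the adaptive composition of exponential mechanisms by a recursion like the one below. We know of no earlier bound on the number of pairs required.

The closest mathematical work concerns quantization. Bhatt et al. (2021) and Pensia et al. (2024) show that reducing each sample to one bit costs a logarithmic factor in information or in testing sample size. A mechanism can simulate every one-bit reduction of its tightly dominating pair (Appendix D). So the *order* $N/\ln N$, for one pair at a fixed budget, is in substance theirs, and we borrow their dyadic thresholds. Kazemi et al. (2025) treat tests with small, unequal error probabilities, whereas small $\delta$ concerns tests with a small *advantage*. To our knowledge, the sharp constant, the trade-off in $m$ and the dependence on $\delta$ are new.

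## 2 Notations and preliminary

**Pairs and families.** A *pair* $E=(P,Q)$ consists of two distributions, with densities $p,q$ relative to a common measure. Its hockey-stick divergence is $H_\alpha(E)=\int(p-\alpha q)_+$, and $E^k=(P^k,Q^k)$.

A *family* is a nonempty set of pairs. The family of a mechanism $\mathcal M$ consists of the pairs $(\mathcal M(D,o),\mathcal M(D',o))$, over neighbors $D\simeq D'$ and auxiliary inputs $o$. Every family closed under swapping $P$ and $Q$ arises in this way: let $D$ be one bit and let $o$ select the pair.

**Definition 1** (Domination; Zhu et al., 2022). We write $E\preceq G$ if $H_\alpha(E)\le H_\alpha(G)$ for all $\alpha\ge0$. A *tightly dominating pair* $\bigvee\mathcal F$ of a family $\mathcal F$ satisfies $H_\alpha(\bigvee\mathcal F)=\sup_{E\in\mathcal F}H_\alpha(E)$ for all $\alpha\ge0$.

Such a pair always exists (Zhu et al., 2022, Proposition 8 and Lemma 9).

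**Composition.** Fix $\epsilon\ge0$. Let $\delta_k(\mathcal F)$ be the supremum of $H_{e^\epsilon}$ over $k$-round transcripts in which each round uses an adaptively chosen pair from $\mathcal F$. It is nondecreasing in $k$. Backward induction on the likelihood ratio $z$ gives $\delta_k(\mathcal F)=U_k(1)$, where

$$U_0(z)=(z-e^\epsilon)_+,\qquad U_{k+1}=\sup_{E\in\mathcal F}T_EU_k,\qquad T_Ef(z)=\int q\,f(zp/q).\tag{1}$$

Where $q=0$, the integrand means $zp\,f'(\infty)$. The operators $T_E$ are linear and monotone, commute with each other, and fix affine functions. They preserve the class $\mathcal U$ of convex functions with $(z-e^\epsilon)_+\le f(z)\le z$. Every $U_k$ lies in $\mathcal U$.

For repetition of a fixed pair, we write
$$\delta_k^\circ(\mathcal F)=\sup_{E\in\mathcal F}H_{e^\epsilon}(E^k)\le\delta_k(\mathcal F).$$

**Definition 2** (Dominating list). A finite family $\mathcal G$ is a *dominating list* for $\mathcal F$ if every $E\in\mathcal F$ is dominated by some $G\in\mathcal G$.

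**Definition 3** (Excess profile). For $x\ge-1$ and $0<a\le1/2$, put
$$g_E(x)=H_{1+x}(E)-(-x)_+,\qquad V_a(E)=2\int_{-a}^a g_E(x)\,dx.$$

Let $X=p/q-1$ under $Q$, and let $r=P(q=0)$. Then
$$g_E(x)=\begin{cases}\mathbb E(X-x)_++r,&x\ge0,\\ \mathbb E(x-X)_+,&x\le0,\end{cases}\qquad V_a(E)=\mathbb E\big[X^2-(|X|-a)_+^2\big]+2ar.\tag{2}$$
On each side of $0$, the function $g_E$ is convex and nonincreasing in $|x|$. Its value at $0$ is the total variation distance. Every mean-zero $X\ge-1$ defines a pair with $r=0$.

Writing $f\in\mathcal U$ as a mixture of hinge functions, as in option pricing (Carr and Madan, 2001), gives
$$T_Ef(z)=f(z)+z\int g_E(t/z-1)\,f''(dt),\tag{3}$$
where the measure $f''$ has mass at most one. Hence $\delta_k(\mathcal F)\le\delta_k(\mathcal G)$ for every dominating list $\mathcal G$. For a list of length one, this is Theorem 10 of Zhu et al. (2022).

**Erased and Gaussian pairs.** The pair $\theta E$ runs $E$ with probability $\theta$ and otherwise outputs $\perp$. It satisfies $g_{\theta E}=\theta g_E$.

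We write $\Gamma_\sigma=(\mathcal N(\sigma,1),\mathcal N(0,1))$ and $\Delta(\sigma)=H_{e^\epsilon}(\Gamma_\sigma)$. The function $\Delta$ is continuous and strictly increasing from $0$ to $1$. Given $\delta\in(0,1)$, we define $\mu$ by $\Delta(\mu)=\delta$.

## 3 Motivation of the problem

**The limits of one pair.** Over many small steps, privacy is governed by the area $V_a(E)$. Domination takes the pointwise supremum of the functions $g_E$. That supremum can enclose much more area than any one of them.

**Example 4** (Pure DP with a Rényi bound of order two). Let $\mathcal B(a,v)$ consist of all pairs with $r=0$, $|X|\le a$ and $\mathbb EX^2\le v$, together with their swaps.

Suppose $\sqrt v\ll|x|\le a/2$. A member of this family can spend almost all its variance on the value $X=2x$, taken with probability about $v/(4x^2)$. Its excess profile at $x$ is then about $v/(4|x|)$. A dominating pair must reach this height at every $x$. So its area is at least of order $v\ln(a^2/v)$, while each member has area at most about $v$.

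**The limits of splitting.** One might assign a separate dominating pair to each range of $x$. But a member of $\mathcal B(a,v)$ can divide its variance among several ranges in any proportions. The list must then cover a simplex by boxes. This is why the gain from $m$ pairs will be only $\ln m$.

**Summary.** Tightness for one round does not give tightness under composition, and splitting into a few cases does not restore it. We are led to ask:

> *How long must a dominating list be to certify a given fraction of the rounds that are actually safe?*

## 4 Main results

All proofs are in the appendices.

### 4.1 Accounting with few pairs

Fix $\epsilon\ge0$ and $\delta\in(0,1)$. Let $n_m(N)$ be the largest $n$ such that every family with $\delta_N(\mathcal F)\le\delta$ has a dominating list $\mathcal G$ with $|\mathcal G|\le m$ and $\delta_n(\mathcal G)\le\delta$.

**Theorem 5** (The value of $m$ pairs). As $N\to\infty$:

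1. $n_1(N)\sim 2N/\ln N$.
2. If $m\to\infty$ and $\ln m/\ln N\to0$, then $n_m(N)\sim 2N\ln m/\ln N$.

Both statements remain true if $\delta_N$, $\delta_n$ or both are replaced by their versions $\delta^\circ$.

The constant does not depend on the budget. The last sentence covers the add/remove rule of Zhu et al. (2022), which composes each pair with itself and takes the maximum.

No accountant that knows only the list can report less than $\delta_n^\circ(\mathcal G)$. The limitation therefore applies to every numerical method.

**Corollary 6** (Separation from RDP). Let $\epsilon>0$. There are mechanisms for which RDP at one fixed order certifies $\Omega(N)$ rounds, while every dominating list of length $N^{o(1)}$ certifies $o(N)$ rounds.

### 4.2 The number of pairs for a prescribed loss

For $R>1$, let $\kappa(R)$ be the infimum of the numbers $\kappa>0$ with the following property. For every $\delta'>\delta$ and all sufficiently large $N$, every family with $\delta_N(\mathcal F)\le\delta$ has a dominating list with
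$$|\mathcal G|\le N^\kappa\qquad\text{and}\qquad\delta_{\lceil N/R\rceil}(\mathcal G)\le\delta'.$$

**Theorem 7** (Polynomially many pairs are necessary and sufficient).

1. For every $R>1$, $\kappa(R)\ge1/(2R)$. Moreover, $\kappa(R)\sim1/(2R)$ as $R\to\infty$.
2. There is an absolute constant $C$ such that, for $0<\eta\le1$,
$$\frac1{392\sqrt\eta}\le\kappa(1+\eta)\le\frac C{\sqrt\eta}.$$

Since $\kappa$ is nonincreasing, it follows that $\kappa(R)\asymp1/\sqrt{R(R-1)}$ on $(1,\infty)$, with constants depending at most on $(\epsilon,\delta)$. In particular, no fixed polynomial number of pairs gives asymptotically exact accounting for all mechanisms.

The upper bounds need no moment assumptions. They allow infinite privacy loss and compositions that are far from Gaussian.

### 4.3 One pair at small $\delta$

The next result is uniform in all parameters.

**Theorem 8** (A converse to composition of dominating pairs). There is an absolute constant $C$ with the following properties. Let $0<\delta\le e^{-3}$, $L=\ln(1/\delta)$ and $n\ge1$.

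1. For every $\epsilon\ge0$ and every family $\mathcal F$, if $\delta_N(\mathcal F)\le\delta$ for some
$$N\ge Cn\Big(\ln n+\frac L{\ln L}\Big),$$
then $\delta_n(\bigvee\mathcal F)\le8\delta$.
2. Let $\epsilon=1$, let $\delta$ be sufficiently small, and let $n\ge2\ln L$. There is a mechanism whose family satisfies $\delta_N(\mathcal F)\le\delta$ for all $N\le nL/(C\ln L)$, but $\delta_n(\bigvee\mathcal F)\ge L\delta/90$.

Part 2 shows that the term $L/\ln L$ is necessary. Lemma 12 and Corollary 10 below show that the term $\ln n$ is necessary.

## 5 Conclusion

We determined how the accuracy of privacy accounting depends on the number of dominating pairs. One pair loses a logarithmic factor in the number of rounds, $m$ pairs recover a factor $\ln m$, and a constant loss requires polynomially many pairs. These are worst-case statements. When a mechanism has worst-case datasets, as the Gaussian and Laplace mechanisms do, one pair remains exact.

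Some questions remain open.

- We do not know the exact value of $\kappa(R)$ at any finite $R$.
- Theorems 5 and 7 fix $\delta$. A version of Theorem 8 for lists would give the joint dependence on $m$ and $\delta$.
- Our lists come from covering arguments. We do not give an efficient way to find a short list for a given mechanism.

## References

- A. Bhatt, B. Nazer, O. Ordentlich and Y. Polyanskiy. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 2021.
- J. Bok. Can Rényi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120, 2026.
- E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- P. Carr and D. Madan. Optimal positioning in derivative securities. *Quantitative Finance*, 2001.
- J. Dong, D. Durfee and R. Rogers. Optimal differential privacy composition for exponential mechanisms. *ICML*, 2020. arXiv:1909.13830.
- J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
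- S. Gopi, Y. T. Lee and L. Wutschitz. Numerical composition of differential privacy. *NeurIPS*, 2021.
- H. Kazemi, A. Pensia and V. Jog. The sample complexity of distributed simple binary hypothesis testing under information constraints. *COLT*, 2025.
- M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.
- A. Koskela, J. Jälkö and A. Honkela. Computing tight differential privacy guarantees using FFT. *AISTATS*, 2020.
- N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields*, 2000.
- C. J. Lebeda, M. Regehr, G. Kamath and T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769, 2024.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- A. Pensia, V. Jog and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory*, 2024.
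- M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat and M. Lécuyer. Privacy filters are captured by residues. arXiv:2602.15815, 2026.
- C. A. Rogers. A note on coverings. *Mathematika*, 1957.
- Y. Zhu, J. Dong and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022. arXiv:2106.08567.

## A Comparison of adaptive compositions

Near $x=0$, only the area under the excess profile matters. The proof combines Lindeberg replacement with the smoothing of Bellman inequalities used by Krylov (2000).

**Lemma 9.** Let $0<a\le1/2$ and $\zeta,K>0$. Suppose that for every $G\in\mathcal G$ there is $F\in\mathcal F$ with
$$V_a(G)\le\min\{V_a(F)+\zeta/N,\ K/N\},\qquad g_G(x)\le g_F(x)+\zeta/N\quad\text{for }a\le|x|\le N^2.$$
Then, for every $\tau\in(0,1]$,
$$\delta_N(\mathcal G)\le\delta_N(\mathcal F)+\tau+\frac{2\zeta}\tau+\frac{8aK}{\tau^2}+\frac{e^\epsilon}N.$$

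*Proof.* Let $U_k$ be given by (1) for $\mathcal F$, and put $W_k=T_{\Gamma_\tau}U_k\in\mathcal U$. Commutativity gives $T_FW_k\le W_{k+1}$ for all $F\in\mathcal F$. By (3), $W_0\ge U_0$ and $W_N(1)\le\delta_N(\mathcal F)+\tau$.

With $Z$ standard normal,
$$h(y):=W_k'(e^y)=\mathbb E\,U_k'\big(e^{y+\tau Z+\tau^2/2}\big).$$
This is a Gaussian convolution of a $[0,1]$-valued function, so $|h'|\le1/\tau$ and $|h''|\le1/\tau^2$. For $z>0$, equation (3) gives
$$(T_G-T_F)W_k(z)=z\int(g_G-g_F)(x)\,\omega(x)\,dx,\qquad\omega(x)=\frac{h'(\ln z+\ln(1+x))}{1+x}.$$
Here $\omega\ge0$, $\int\omega\le1$ and $\omega(0)\le1/\tau$. On $[-a,a]$ we have $|\omega'|\le8/\tau^2$. We split the integral into three parts.

- On $[-a,a]$, $\omega$ exceeds its minimum by at most $16a/\tau^2$, and that minimum is at most $1/\tau$. This part is at most $\zeta/(2\tau N)+8aK/(\tau^2N)$.
- The part with $a\le|x|\le N^2$ is at most $\zeta/N$.
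- The part with $x>N^2$ is at most $1-W_k'(z(1+N^2))\le e^\epsilon/(zN^2)$. This uses $g_G\le1$ and $W_k'(t)\ge W_k(t)/t\ge1-e^\epsilon/t$.

Thus $T_GW_k(z)\le W_{k+1}(z)+\beta z/N+e^\epsilon/N^2$, where $\beta=2\zeta/\tau+8aK/\tau^2$. Since $T_G$ fixes affine functions, induction bounds the $k$-round value function of $\mathcal G$ by $W_k(z)+k(\beta z/N+e^\epsilon/N^2)$. Take $k=N$ and $z=1$. ∎

We deduce one-sided forms of the privacy central limit theorem of Dong et al. (2022).

**Corollary 10.** Fix $\sigma>0$. Let $n\to\infty$ and $a\to0$, with $na^3\to\infty$.

1. If all $G\in\mathcal G_n$ satisfy $V_a(G)\le(\sigma^2+o(1))/n$ and $g_G(\pm a)=o(1/n)$ uniformly, then $\delta_n(\mathcal G_n)\le\Delta(\sigma)+o(1)$.
2. Uniformly over pairs with $H_{e^\epsilon}(E^n)\le\Delta(\sigma)$, we have $V_a(E)\le(\sigma^2+o(1))/n$.

*Proof.* The pair $\Gamma_{\sigma/\sqrt n}$ has $\mathbb EX^2=e^{\sigma^2/n}-1$ and $\mathbb EX^4=O(n^{-2})$. By (2), it has $V_a=(\sigma^2+o(1))/n$ and $g(\pm a)\le\mathbb EX^4/a^3=o(1/n)$. Its $n$-fold product has divergence $\Delta(\sigma)$.

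For part 1, apply Lemma 9 with $\mathcal F=\{\Gamma_{\sigma/\sqrt n}\}$, and let $\tau\to0$ after $n\to\infty$.

For part 2, suppose that $V_a(E)\ge\sigma_1^2/n$ along a subsequence, with $\sigma_1>\sigma$. Lemma 9 with $\mathcal F=\{E\}$ and $\mathcal G=\{\Gamma_{\sigma_1/\sqrt n}\}$ then gives $\Delta(\sigma_1)\le\Delta(\sigma)$, a contradiction. ∎

**Lemma 11.** There is $K=K(\epsilon,\delta)$ such that $H_{e^\epsilon}(E^N)\le\delta$ implies
$$g_E\le K/\sqrt N,\qquad g_E(x)\le\frac K{N|x|}\quad(0<|x|\le1),\qquad V_a(E)\le K/N.$$

*Proof.* Apply $\min(s,e^\epsilon t)\le e^{\epsilon/2}\sqrt{st}$ to the product densities. This gives $1-\delta\le e^{\epsilon/2}(\int\sqrt{pq})^N$, so
$$\chi:=\int\frac{(p-q)^2}{p+q}\le4\Big(1-\int\sqrt{pq}\Big)\le\frac{2\epsilon-4\ln(1-\delta)}N.$$
Cauchy–Schwarz gives $g_E(0)\le\sqrt{\chi/2}$.

Next, $g_E(x)$ is at most the integral of $|p-q|$ over $\{|p-q|>|x|q\}$. On that set $p+q\le3|p-q|/|x|$, so $g_E(x)\le3\chi/|x|$.

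Finally, (2) gives $V_a(E)\le\mathbb E\min(X^2,|X|)+r\le3\chi$. ∎

## B Omitted proofs in Section 4.1

### B.1 Impossibility: a volume argument

Fix $0<\sigma<\mu$. Put $a=1/\ln N$, $v=\sigma^2/N$ and $\mathcal B=\mathcal B(a,v)$. A swapped pair in $\mathcal B$ has $|X|\le2a$ and $\mathbb EX^2\le v/(1-a)$. Corollary 10(1), with cutoff $2a$, therefore gives $\delta_N(\mathcal B)\le\delta$ for large $N$.

Let $D_m=(m\,s!)^{1/s}$, where $s=\max\{1,\lceil\ln m\rceil\}$. Then $D_1=1$, and $D_m\sim\ln m$ by Stirling's formula.

**Lemma 12.** Every dominating list for $\mathcal B$ of length at most $m$ contains a pair $G$ with
$$V_a(G)\ge(1-o(1))\,\frac{v\ln N}{2D_m}.$$
The $o(1)$ term does not depend on $m$.

*Proof.* Let $I=\{\sqrt v/a\le|x|\le a/2\}$ and $\ell=\int_Idx/|x|\sim\ln N$. Take $x_1,\dots,x_s\in I$ and weights $w_i\ge0$ with $\sum w_i\le1-a^2$.

Let $X=2x_i$ with probability $q_i=w_iv/(4x_i^2)$. The total of these probabilities is $\bar q\le a^2/4$. Put the remaining mass at the point $y$ that makes $\mathbb EX=0$. By Cauchy–Schwarz, $(1-\bar q)^2y^2\le\bar q\,v\sum w_i$. Hence $|y|\le a$ and
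$$\mathbb EX^2\le\frac{v\sum w_i}{1-\bar q}\le v.$$
So this pair lies in $\mathcal B$. Its excess profile at $x_i$ is at least $q_i|x_i|=w_iv/(4|x_i|)$.

Put $b_G(x)=4|x|g_G(x)/v$. We have shown that the boxes $\prod_i[0,b_G(x_i)]$, for $G$ in the list, cover the simplex of weights. Comparing volumes,
$$\frac{(1-a^2)^s}{s!}\le\sum_G\prod_{i=1}^sb_G(x_i).$$
Now draw the $x_i$ independently from the density $1/(\ell|x|)$ on $I$. Then $\mathbb E\,b_G(x_i)\le2V_a(G)/(v\ell)$. Taking expectations gives $\max_G2V_a(G)/(v\ell)\ge(1-a^2)/D_m$. ∎

*Proof of the upper bounds in Theorem 5.* Fix $\theta>1$ and choose $\sigma<\mu$ with $\sigma^2>\mu^2/\theta$. Let $n=\lceil2\theta D_mN/\ln N\rceil$. Suppose a list of length at most $m$ for $\mathcal B$ has $\delta_n^\circ\le\delta$. By Corollary 10(2), all its members satisfy $V_a\le(\mu^2+o(1))/n$. For large $N$ this contradicts Lemma 12. ∎

*Proof of Corollary 6.* Use $\mathcal B$ with $\sigma=\mu/2$. By Lemma 12, a list of length $N^{o(1)}$ contains a pair with $NV_a\to\infty$. By Corollary 10(2), it certifies $o(N)$ rounds.

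Now fix $\alpha=1+2\ln(1/\delta)/\epsilon$. For large $N$, Taylor's theorem gives $\mathbb E(1+X)^\alpha\le1+2\alpha(\alpha-1)v$ throughout $\mathcal B$. So each round is $(\alpha,2\alpha v)$-RDP. By the composition and conversion rules of Mironov (2017), $k$ rounds are $(2\alpha kv+\epsilon/2,\delta)$-DP. This certifies every $k\le\epsilon N/(4\alpha\sigma^2)$. ∎

### B.2 Construction: covering a simplex by boxes

**Lemma 13.** Let $\Lambda>1$ and $0<|x_i|\le a/\Lambda$. Suppose any two of the $x_i$ with the same sign differ by a factor of at least $\Lambda$. Then
$$\sum_i4|x_i|\,g_E(x_i)\le\Big(1+\frac4{\Lambda-1}\Big)V_a(E).$$

*Proof.* We compare the two sides using (2). A value $X=y$ contributes $4|x_i|(|y|-|x_i|)$ for each $x_i$ between $0$ and $y$.

If $|y|\le a$, the outermost such point contributes at most $y^2$. The others contribute at most $4y^2/(\Lambda-1)$ in total.

If $|y|>a$, the whole contribution is at most $4a|y|/(\Lambda-1)$, and $a|y|\le y^2-(|y|-a)^2$.

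The singular mass contributes at most $4ar/(\Lambda-1)$. ∎

The next lemma is a random covering argument in the manner of Rogers (1957).

**Lemma 14.** Let $0<\eta<1$ and $\lambda>0$, and let $s\ge\lambda/\eta$ be an integer. There is a set of at most $\lceil4se^\lambda/\eta\rceil$ vectors $b\in\mathbb R_+^s$, each with $\sum b_i\le(1+3\eta)s/\lambda$, such that every $w\in\mathbb R_+^s$ with $\sum w_i\le1$ lies coordinatewise below one of them.

*Proof.* Round each coordinate of $w$ down to a multiple of $\eta/\lambda$, and call the result $w'$. There are at most $\binom{2s}s\le4^s$ possible vectors $w'$.

Let $\xi$ have independent exponential coordinates of rate $\lambda$. Then $\Pr[\xi\ge w']\ge e^{-\lambda}$. Conditionally on this event, $\xi-w'$ has the original law of $\xi$. By Markov's inequality, the conditional probability that
$$\textstyle\sum\xi_i\le1+(1+\eta)s/\lambda\tag{4}$$
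is at least $\eta/2$.

Make $\lceil4se^\lambda/\eta\rceil$ independent draws. The probability that some $w'$ lies below no draw satisfying (4) is at most $4^se^{-2s}<1$. Fix a successful outcome, keep the draws satisfying (4), and add $\eta/\lambda$ to each coordinate. The bound on $\sum b_i$ follows from $1\le\eta s/\lambda$. ∎

*Proof of the lower bounds in Theorem 5.* We assume only that $\delta_N^\circ(\mathcal F)\le\delta$. Put $\rho=\ln N$ in part 1 and $\rho=\ln N/\ln m$ in part 2. In both cases $\rho\to\infty$. Let $a=\rho^{-1/2}$.

Fix $\eta\in(0,1/4)$ and $\Lambda>1+4/\eta$, and put $v=(1+\eta)\mu^2/N$. Constants in $O(\cdot)$ may depend on $\epsilon,\delta,\eta,\Lambda$. By Corollary 10(2) and Lemma 13, for large $N$ every $E\in\mathcal F$ satisfies
$$\textstyle\sum_i4|x_i|\,g_E(x_i)\le v\tag{5}$$
for all points $x_i$ as in Lemma 13.

Let $I=\{N^{-1/2}\le|x|\le a/\Lambda\}$, and measure lengths by $dx/|x|$. The length of $I$ is at most $\ln N$, and is asymptotic to $\ln N$.

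Let $G$ tightly dominate any subfamily of $\mathcal F$. Then $g_G$ inherits the pointwise bounds of Lemma 11. So $[-a,a]\setminus I$ contributes $O(1/N)$ to $V_a(G)$, and $g_G(\pm a)\le K/(Na)$.

*One pair.* Take $G=\bigvee\mathcal F$. By (5), $g_G(x)\le v/(4|x|)$ on $I$. Hence $V_a(G)\le v\rho/2+O(1/N)$.

*Many pairs.* Let $s=2\lceil\ln m/\eta\rceil$. Divide each half of $I$ into $s/2$ blocks of equal length, alternating with $s/2$ gaps of length $\ln\Lambda$. Each block has length at most $(\ln N)/s$. Since $\rho\to\infty$, each block eventually has length at least $\ln\Lambda$.

For $E\in\mathcal F$, let $w_i$ be the supremum of $4|x|g_E(x)/v$ on block $i$, and let $w_i'$ be its supremum on gap $i$. By (5), $\sum w_i\le1$ and $\sum w_i'\le1$.

Cover the vectors $w$ using Lemma 14 with $\lambda=(1-2\eta)\ln m$. Cover the vectors $w'$ using $\lambda=\eta\ln m$. Assign each $E$ to covering vectors $(b,b')$, and take the tightly dominating pair of each class. This list has length $O(m^{1-\eta}\ln^2m)$, which is eventually at most $m$. Each member satisfies
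$$V_a(G)\le\frac v2\Big(\frac{\ln N}s\sum b_i+\ln\Lambda\sum b_i'\Big)+O(1/N)\le\frac{1+3\eta}{1-2\eta}\cdot\frac{v\rho}2+O(1/N).$$

*Composition.* In either case, fix $\theta<1$ and let $n=\lfloor2\theta N/\rho\rfloor$. If $\eta$ is small enough, there is $\sigma<\mu$ such that eventually $V_a(G)\le\sigma^2/n$ throughout the list. Also $n\,g_G(\pm a)\le2K/\sqrt\rho\to0$ and $na^3\to\infty$. Corollary 10(1) gives $\delta_n(\mathcal G)\le\Delta(\sigma)+o(1)<\delta$. ∎

## C Omitted proofs in Section 4.2

### C.1 Proof of Theorem 7(1)

Take $\sigma<\mu<\mu'$ and $\delta'=\Delta(\mu')$. Let $a$, $v$ and $\mathcal B$ be as in Appendix B.1. By Corollary 10(2), every member of a list with $\delta_{\lceil N/R\rceil}\le\delta'$ satisfies
$$V_a(G)\le(\mu'^2+o(1))R/N.\tag{6}$$
Lemma 12 with $m=\lfloor N^\kappa\rfloor$ then forces $\sigma^2/(2\kappa)\le\mu'^2R$. Letting $\sigma,\mu'\to\mu$ gives $\kappa(R)\ge1/(2R)$.

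Theorem 5(2) holds along every sequence with $m\to\infty$ and $\ln m/\ln N\to0$. So for each $\theta<1$ there are $m_0$ and $\kappa_0>0$ such that $n_m(N)\ge2\theta N\ln m/\ln N$ whenever $m_0\le m\le N^{\kappa_0}$. Therefore $\kappa(R)\le1/(2\theta R)$ for all large $R$. ∎

### C.2 Proof of the lower bound in Theorem 7(2)

For $\eta>1/1225$, the bound follows from part 1. Otherwise put $h=7\sqrt\eta\le1/5$. Choose $\sigma$ and $\mu'$ so close to $\mu$ that (6), with $R=1+\eta$, gives $V_a(G)\le(1+2\eta)v$ for large $N$. We construct many pairs in $\mathcal B$, no two of which can be dominated by one such $G$.

Let $Y_0$ take the values $0,2$ with probabilities $\frac14,\frac34$. Let $Y_1$ take the values $1,3$ with probabilities $\frac34,\frac14$. Both have mean $3/2$ and second moment $3$. The function
$$u\mapsto\mathbb E(Y_0-u)_+-\mathbb E(Y_1-u)_+$$
vanishes outside $[0,3]$. It interpolates the values $0,\frac14,-\frac14,0$ linearly at $u=0,1,2,3$. So its positive and negative parts each have area $3/16$.

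Let $x_j=(\sqrt v/a)(1+3h)^j$, and let $J$ be the largest index with $x_J\le a$. For large $N$, $J\ge\ln N/(7h)$.

Given a word $w\in\{0,1\}^J$, construct $X$ as follows. For each $0\le j<J$, with probability $v'/(Jx_j^2)$ draw $X$ from the law of $x_j(1+hY_{w_j})$. Put the remaining mass at the point that makes $\mathbb EX=0$.

For $v'\le v$, the probabilities $v'/(Jx_j^2)$ sum to at most $a^2$. As in Lemma 12, $|X|\le a$ and
$$v'\le\mathbb EX^2\le\frac{(1+3h+3h^2)\,v'}{1-a^2}\le2v'.$$
The second moment is continuous in $v'$ and does not depend on $w$. Choose $v'\in[v/2,v]$ to make it equal to $v$. This defines pairs $E_w\in\mathcal B$ with $V_a(E_w)=v$.

Changing $w_j$ changes the excess profile only on $[x_j,x_{j+1}]$. The positive part of the change has area $3h^2v'/(16J)$. If $w$ and $w'$ differ in at least $J/4$ places, any $G$ dominating both $E_w$ and $E_{w'}$ therefore has
$$V_a(G)\ge v+\tfrac3{32}h^2v'\ge\big(1+\tfrac{147}{64}\eta\big)v>(1+2\eta)v.$$

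By Hoeffding's inequality, a Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of all words. Greedy selection gives at least $e^{J/8}$ words at mutual distance at least $J/4$. So the list has at least $e^{J/8}\ge N^{1/(392\sqrt\eta)}$ members. ∎

### C.3 Proof of the upper bound in Theorem 7(2)

We use the following theorem of Bronshtein (1976). For $0<\theta\le1$, the convex $1$-Lipschitz functions from a unit interval to $[0,1]$ can be partitioned into at most $\exp(C_0/\sqrt\theta)$ cells of sup-norm diameter at most $\theta$. Here $C_0$ is an absolute constant.

Let $\delta_N(\mathcal F)\le\delta$, and fix $\delta'>\delta$. With $K$ from Lemma 11, fix $\tau,a,\zeta>0$ so small that
$$\tau+2\zeta/\tau+16aK/\tau^2<(\delta'-\delta)/2.$$
We record the following data for each $F\in\mathcal F$.

1. *Total area.* Record the least integer power of two $\bar V\ge V_a(F)+N^{-2}$. There are $O(\ln N)$ possibilities.

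2. *Area at each scale.* Consider the $J=2\lceil\log_2N\rceil$ points $y=\pm2^{-j}a$, $1\le j\le J/2$. Monotonicity of $g_F$ between $y/4$ and $y/2$ gives $\sum_y|y|g_F(y/2)\le2\bar V$. Record the least positive multiple $A_y$ of $\bar V/J$ with $A_y\ge|y|g_F(y/2)$. Then $\sum A_y\le3\bar V$, so there are at most $8^J$ possibilities.

3. *Shape at each scale.* On $[1,2]$, the function $u\mapsto|y|g_F(yu)/(2A_y)$ is convex and takes values in $[0,1]$. It is $1$-Lipschitz, by comparison with the chord over $[1/2,1]$. Record its Bronshtein cell for $\theta=\eta/48$.

4. *Large privacy losses.* For $|x|\ge a$, Lemma 11 and convexity give $g_F(x)\le K/(Na)$ and $|g_F'(x)|\le4K/(Na|x|)$. Take geometric grids of $[-1,-a]$ and $[a,N^2]$ with logarithmic spacing at most $\zeta a/(16K)$. Record $\lfloor2Ng_F/\zeta\rfloor$ at the grid points. This gives two monotone sequences with $O(\ln N)$ terms and $O(1)$ possible values, so there are $(\ln N)^{O(1)}$ possibilities.

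For large $N$ there are at most $N^{C/\sqrt\eta}$ records, with $C$ absolute. Group the pairs by their record, and let $\mathcal G$ consist of the tightly dominating pairs of the groups.

Let $G\in\mathcal G$, and let $F$ belong to its group. Item 4 gives $g_G\le g_F+\zeta/N$ for $a\le|x|\le N^2$. Item 3 gives $g_G\le g_F+2\theta A_y/|y|$ between $y$ and $2y$. These intervals cover $\{a/N\le|x|\le a\}$, and $g_G\le K/\sqrt N$ everywhere. Thus
$$V_a(G)\le V_a(F)+12\theta\bar V+O(N^{-3/2})\le(1+\eta/2)V_a(F)+O(N^{-3/2}).$$

Put $\pi=1/(1+\eta/2)$ and $\mathcal G'=\{\pi G:G\in\mathcal G\}$. Lemma 9, with $2K$ in place of $K$, gives $\delta_N(\mathcal G')\le(\delta+\delta')/2$ for large $N$.

An adversary using $\mathcal G'$ can follow any strategy for $\mathcal G$ by repeating each choice until it is not erased. The erasures are independent of the data and of the simulated transcript. So, for $n=\lceil N/(1+\eta)\rceil$,
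$$\delta_N(\mathcal G')\ge\Pr[\mathrm{Bin}(N,\pi)\ge n]\;\delta_n(\mathcal G).$$
The probability tends to one, so $\delta_n(\mathcal G)\le\delta'$ for large $N$. ∎

## D Omitted proofs in Section 4.3

### D.1 Proof of Theorem 8(1)

Let $E^*=\bigvee\mathcal F$. Let $\psi(u)$ be the least $Q$-probability of a randomized test for $E^*$ whose $P$-probability is $u$. Then $\psi$ is convex and nondecreasing, with $0\le\psi(u)\le u$. We may represent $E^*$ with $P$ uniform on $[0,1]$ and $Q$ of density $\psi'$ there. Any remaining mass of $Q$ sits at one extra point.

**Step 1: One-bit reductions are available.** Let $B_u=(\mathrm{Ber}(u),\mathrm{Ber}(\psi(u)))$.

The testing region of a pair is the set of acceptance probabilities $(p,q)$ of its randomized tests. Its support function in direction $(1,-\alpha)$ is $H_\alpha$. The other directions are determined by central symmetry and the corners $(0,0)$ and $(1,1)$. Hence the region of $E^*$ is the closed convex hull of the regions of the members of $\mathcal F$.

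For $f\in\mathcal U$, the quantity $T_{(\mathrm{Ber}(p),\mathrm{Ber}(q))}f(z)$ is convex and continuous in $(p,q)$. It follows that $T_{B_u}f\le\sup_{F\in\mathcal F}T_Ff$. So we may add every $B_u$ to $\mathcal F$ without changing (1).

**Step 2: Decomposition.** Put $S=\lceil4L\rceil$ and $M_0=\lceil100nS/\ln S\rceil$. Let $t$ be the largest power of $1/2$ with $t\le1/(4M_0)$. Call a coordinate *rare* if it lies in $(0,t]$, and *ordinary* if it lies in $(t,1-t]$. We have
$$\delta_n(E^*)=\int_{[0,1]^n}\Big(1-e^\epsilon\prod_i\psi'(u_i)\Big)_+du.$$
The integrand is nonincreasing in each coordinate. So conditioning on all coordinates being at most $1-t$ can only increase its mean. That event has probability at least $1/2$. Therefore
$$\delta_n(E^*)\le2\sum_{j=0}^nI_j,\tag{7}$$
where $I_j$ is the integral over points with $j$ rare and $n-j$ ordinary coordinates.

**Step 3: Simulating ordinary coordinates.** Obtain $E'$ from $E^*$ by merging $[0,t]$ into one outcome, and merging $(1-t,1]$ and the extra point into another. Let $\mathcal T$ consist of the numbers $2^{-i}$ and $1-2^{-i}$ with $t\le2^{-i}\le1/2$. Put $d=|\mathcal T|=O(\ln M_0)$.

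For $\alpha\ge0$, let $f(u)=u-\alpha\psi(u)-(1-\alpha)_+$. Then $g_{E'}(\alpha-1)=\max_{t\le u\le1-t}f(u)_+$, and $g_{B_u}(\alpha-1)\ge f(u)$.

The function $f$ is concave. If $\alpha\ge1$, then $f(0)=0$, so rounding the maximizer down to a power of $1/2$ loses at most a factor of two. If $\alpha<1$, then $f(1)\ge0$, and we round $1-u$ instead. Thus
$$g_{E'}\le2\sum_{u\in\mathcal T}g_{B_u}.$$

By (3), we may also add the erased pair $\frac1{2d}E'$ to $\mathcal F$. In $2dn$ rounds it yields at least $n$ copies of $E'$ with probability at least $1/2$, because a binomial with integer mean has that mean as a median.

We choose $C$ so that $N\ge2dn+M_0$. In particular, $I_0\le H_{e^\epsilon}(E'^n)\le2\delta$.

**Step 4: Amplifying a rare event.** This step is a simple Bernoulli factory (Keane and O'Brien, 1994). Let $u\le t$ and $1\le M\le M_0$. Run $B_u$ for $M$ rounds. Accept with probability $0$, $1/4$ or $1$ according as the number of ones is $0$, $1$ or larger.

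For a coin of bias $p$, the acceptance probability $\gamma(p)$ satisfies $\gamma(0)=0$ and $\gamma'(0)=M/4$. For $0\le p\le t$,
$$\gamma''(p)=M(M-1)(1-p)^{M-3}\Big(\frac{1-p}2-\frac{3(M-2)p}4\Big)\ge0.$$
Convexity gives, for $0<u\le t$,
$$\gamma(u)\ge Mu/4,\qquad\gamma(\psi(u))/\gamma(u)\le\psi(u)/u.\tag{8}$$

**Step 5: One pattern of rare coordinates.** For $i\ge1$, put $t_i=2^{-i}t$ and call $(t_i,2t_i]$ shell $i$. It has length $t_i$, and on it $\psi'\ge\psi(t_i)/t_i$.

For $j\ge1$, symmetry gives $I_j=\binom nj\sum_{\mathbf i}I(\mathbf i)$, where $\mathbf i=(i_1,\dots,i_{j-1})$. In the integral $I(\mathbf i)$, the first $j-1$ coordinates lie in the specified shells, coordinate $j$ is rare, and the rest are ordinary.

Fix the ordinary coordinates, and let $y$ be the product of their values of $\psi'$. The integral over the $j$ rare coordinates is at most
$$\max_{0\le u\le t}\Big(u\prod_{l<j}t_{i_l}-e^\epsilon y\,\psi(u)\prod_{l<j}\psi(t_{i_l})\Big).\tag{9}$$

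Consider the following test. Use Step 3 to obtain $n-j$ copies of $E'$. Reject if this fails or if any of them is not ordinary. Otherwise compute a maximizer $u$ of (9). Run Step 4 for each of $t_{i_1},\dots,t_{i_{j-1}},u$, with $M=\lfloor M_0/j\rfloor\ge M_0/(2j)$. Accept if all $j$ runs accept.

This test uses at most $N$ rounds. By (8) and (9), its $P$-probability exceeds $e^\epsilon$ times its $Q$-probability by at least $\frac12(M/4)^jI(\mathbf i)$. Consequently,
$$I(\mathbf i)\le2\delta\,(8j/M_0)^j.$$

**Step 6: Counting patterns.** The number of patterns with $\sum_li_l\le S$ is
$$\binom S{j-1}\le\frac jS\cdot\frac{S^j}{j!}\le j\Big(\frac S{\ln S}\Big)^j,$$
where we used $(\ln S)^j/j!\le S$. Since $\binom nj\le(en/j)^j$, these patterns contribute at most
$$2\delta\sum_{j\ge1}j\Big(\frac{8enS}{M_0\ln S}\Big)^j\le2\delta\sum_{j\ge1}j4^{-j}\le\delta.$$

For the other patterns, use the volume bound $I(\mathbf i)\le t^j2^{-\sum_li_l}$. They contribute at most
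$$2^{-S/2}\sum_{j\ge1}(nt)^j\Big(\sum_{i\ge1}2^{-i/2}\Big)^{j-1}\le2^{-S/2}\le\delta.$$
By (7), $\delta_n(E^*)\le2(2\delta+\delta+\delta)=8\delta$. ∎

### D.2 Proof of Theorem 8(2)

Let $S\ge2$ be the least integer with $Se^{-S}\le\delta$. For small $\delta$, we have $L\le S\le2L$ and $Se^{-S}\ge\delta/e$. Put
$$j=\lceil\ln S\rceil\le n,\qquad\rho=\frac{5e^4j^2}{nS},\qquad p_i=\rho e^{-i},\qquad q_i=p_ie^{-i/S}\quad(i\ge1).$$
For small $\delta$, $n\rho\le1/2$. Let $\mathcal F$ consist of the pairs $(\mathrm{Ber}(p_i),\mathrm{Ber}(q_i))$ and their swaps.

**The mechanism.** Every pair in $\mathcal F$ satisfies $\mathbb E_P(p/q)^S\le e^\rho$. For the unswapped pairs, the expectation is at most $1+p_ie^i=1+\rho$. For the swaps, the likelihood ratio is at most $1+2p_ii/S\le1+\rho/S$.

These moment bounds multiply under adaptive composition. By Markov's inequality, $\delta_N(\mathcal F)\le e^{N\rho-S}$. This is at most $\delta$ whenever $N\le(\ln S)/\rho$, and $(\ln S)/\rho$ is of order $nL/\ln L$.

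**Its dominating pair.** Define a pair $E$ on $\{0,1,2,\dots\}$. Outcome $0$ has probabilities $(1-p_1,1-q_1)$. Outcome $i\ge1$ has probabilities $(p_i-p_{i+1},q_i-q_{i+1})$.

The likelihood ratio at $0$ lies in $[1-\rho/S,1]$. At $i\ge1$ it equals
$$e^{i/S}\,\frac{1-e^{-1}}{1-e^{-1-1/S}}\ge\frac{e^{i/S}}{1+1/S}\ge e^{(i-1)/S}.$$
These ratios increase with $i$. So the nontrivial likelihood-ratio tests are the sets $\{i\ge k\}$, whose probabilities are $(p_k,q_k)$. Hence $E\preceq\bigvee\mathcal F$.

In $E^n$, consider the transcripts with exactly $j$ nonzero outcomes $i_1,\dots,i_j$, where $\sum_l(i_l-1)=S+2$. Each has likelihood ratio at least $e^{1+2/S}(1-\rho/S)^n\ge e^{1+1/S}$. Their total $P$-probability is at least
$$\binom nj\binom{S+j+1}{j-1}\Big(\frac\rho5\Big)^j\frac{e^{-S-2}}2\ \ge\ \frac{e^{-S-2}}{2S}\Big(\frac{nS\rho}{5j^2}\Big)^j\ \ge\ \frac{S^3e^{-S}}{2e^2}.$$
Multiplying by $1-e^{-1/S}\ge1/(2S)$ gives
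$$\delta_n\Big(\bigvee\mathcal F\Big)\ge\frac{S^2e^{-S}}{30}\ge\frac{L\delta}{90}.\qquad∎$$
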